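# Minimax Costs of Concurrency and Delay in PAC Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We present a randomized PAC exploration algorithm for concurrent, continuous or discrete state MDPs with delayed updates. Its overheads for concurrency and delay grow only polylogarithmically with the number of actions. With $S$ state cells, $N$ state-action units, $k_p$ agents, updates that lag by $D$ steps, and horizon $H=1/(1-\gamma)$, Pazis and Parr (2016) bound the total cost of exploration by $\tilde O(NH^4/\epsilon+k_pNH^2+NHD)$. We obtain

$$\tilde O\left(NH^3/\epsilon+k_pSH^2+SHD\right)$$

whenever no unit has more than $1/\epsilon$ successor cells, and hence in every MDP once $\epsilon\le 1/S$. We prove that all three terms are optimal up to logarithmic factors. Without the condition on successors, the same algorithm attains the first two terms for every $\epsilon\le1$ and comes within a factor $H$ of the third.

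## 1 Introduction and Motivation

Agents that share a learner pay three prices for exploration. They need samples to tell good actions from bad ones. They can all commit to the same mistake before any of them sees its outcome. They also continue to act on an old policy while a new one is being computed and delivered.

Pazis and Parr (2016) bounded all three prices in a single theorem. Each of their terms is proportional to the size of the state-action space. This is unavoidable for the first price, since every action has to be tested. For the other two it is a consequence of greedy action selection. A greedy policy sends every agent to the same promising action and keeps doing so until an update arrives, so each action can consume a full delay. This is especially costly in continuous control, where the number of distinguishable actions is exponential in the action dimension.

The natural remedy is to test many actions at once. Two things make this hard in an MDP without resets. Testing a clearly inferior action is expensive, so uniform exploration gives up the optimal statistical rate. Moreover, an action cannot be discarded for good, because it becomes attractive again when the estimated value of a rival falls.

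We show that a suitable soft value function overcomes both difficulties. The resulting concurrency and delay overheads scale with the state space alone, while the statistical term improves to the minimax rate. We also prove lower bounds for all three prices.

## 2 Background

We consider Markov decision processes (MDPs) with rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$, and write $H=1/(1-\gamma)$. Different agents may inhabit different MDPs. We make the identity of the MDP part of the state, so that one transition model describes them all.

For a state-action $z=(s,a)$ with random reward $r$ and next state $s'$, let

$$P_zv=\mathbb E[v(s')],\qquad B_zv=\mathbb E[r+\gamma v(s')].$$

The optimal value function satisfies $V^*(s)=\sup_aB_{(s,a)}V^*$. The learner is given a number $Q\in[1,H]$ with $V^*\le Q$. All sets and functions are assumed measurable. The notation $\tilde O$ hides polynomial factors in $\ln(2NH/(\epsilon\delta))$, where $N$ is defined in section 5 and $\delta$ is the failure probability.

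## 3 The Total Cost of Exploration (TCE)

Number the steps of all agents $t=1,2,\dots$ in the order in which they occur. Let $s_t$ be the state of the agent acting at step $t$. Let $V_t^\pi$ be that agent's expected discounted return from this step on, given the entire history.

**Definition 3.1** (Pazis and Parr 2016). *The TCE at threshold $\epsilon$ is*

$$\mathrm{TCE}(\epsilon)=\sum_{t\ge1}\big(V^*(s_t)-V_t^\pi-\epsilon\big)_+ .$$

At most $\mathrm{TCE}(\epsilon)/\epsilon$ steps are $2\epsilon$-suboptimal, so the TCE controls the sample complexity of exploration (Kakade 2003).

### Lower bound

The following bound applies to randomized, fully centralized algorithms that see every state and action immediately. Only the rewards are delayed.

**Theorem 3.2.** *There is an absolute constant $c_1>0$ with the following property. Let $S\ge4$, $A\ge2$, $k_p\ge1$, $\gamma\ge1/2$ and $0<\epsilon\le H/288$. Suppose each reward becomes available after $D\ge0$ further steps. For every algorithm, there is an MDP with $S$ states, $A$ actions and at most two successors per state-action, and a schedule of $k_p$ agents in copies of that MDP, such that with probability at least $c_1$,*

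$$\mathrm{TCE}(\epsilon)\ge c_1\left(\frac{SAH^3}{\epsilon}+k_pSH^2+SHD\right).$$

## 4 Overview

We keep the architecture of Pazis and Parr: agents execute published policies and send their samples to one learner. Our learner publishes Boltzmann policies in which every action has its own temperature, inversely proportional to its sample count. Its value estimates never increase.

The analysis compares the policy in use with an earlier *reference* policy. If the two are similar at a state, a stale policy does little harm there unless half of the reference's weight lies on actions with pending updates. This can happen during the delay of only one update. If the two are dissimilar, the value estimate must have fallen since the reference was computed, and we charge the cost to that fall. We choose references so that each state uses few of them. As a result, only a few updates per state have delays that matter.

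The analysis also needs to control sampling error without a factor of $S$. Since values only decrease, their level sets are nested, and nested families are few enough for a union bound.

## 5 Definitions and Assumptions

**Definition 5.1.** *The states are partitioned into $S$ nonempty **cells**. The state-actions over each cell are partitioned into **units**, $N$ in total. We write $x\in c$ when $x$ is a unit of cell $c$. For each state $s$ in $c$ and each $x\in c$, there is a designated action $a(s,x)$ with $(s,a(s,x))\in x$.*

A function on cells is also regarded as a function on states. In a finite MDP, the cells can be the states and the units the state-actions, so that $N=SA$.

**Definition 5.2.** *$\epsilon_c$ is the least number such that $|B_zv-B_{\bar z}v|\le\epsilon_c$ for all $z,\bar z$ in a common unit and all functions $v$ from cells to $[0,Q]$.*

**Definition 5.3.** *The **branching factor** $\Gamma\le S$ is the largest number of cells reachable in one step from a single unit.*

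**Definition 5.4.** *Given $\epsilon,\delta\in(0,1]$ and a sufficiently large absolute constant $c_0$, set*

$$C=7+6\ln N,\qquad \lambda=\frac1{24CH},\qquad \alpha=\lambda\epsilon,\qquad L=c_0\ln\frac{2NH}{\epsilon\delta},$$

$$b=\frac{12QL}{\alpha},\qquad \kappa=\ln\Big(1+\frac{4Cb}\alpha\Big),\qquad \psi(v)=\alpha\big(e^{\kappa(v/Q-1)}-1\big).$$

*Let $k$ be the least power of two that is at least $12CSb/\alpha$.*

The bonus scale is therefore $b=\tilde O(QH/\epsilon)$.

**Definition 5.5.** *The **active count** $n(x)$ of a unit is the largest element of $\{0,1,2,4,\dots,k\}$ not exceeding its number of samples. Its **temperature** is $\beta(x)=12b/\max\{n(x),1/2\}$. The empirical backup $\hat B_{x,n}v$ is the average of $r+\gamma v(s')$ over the first $n$ samples of $x$, with $\hat B_{x,0}v=0$.*

**Definition 5.6.** *Given unit values $q$ and temperatures $\beta$, the **soft value** $V(c)$ is the unique number for which $\sum_{x\in c}w(x)=1$, where*

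$$g(x)=V(c)+\psi(V(c))-q(x),\qquad w(x)=\exp\Big(1-\frac{g(x)}{\beta(x)}\Big).$$

*The **soft policy** chooses $x\in c$ with probability $\pi(x)\propto w(x)/\beta(x)$.*

The penalty $\psi$ keeps values bounded without clipping them. We treat the solution of this monotone scalar equation as a primitive operation.

## 6 Concurrent Exploration

**Algorithm 1** Policy execution (one copy per agent)

1. In state $s$, draw a unit $x$ of the cell of $s$ from the newest policy received.
2. Perform $a(s,x)$ and observe $r$ and $s'$.
3. Send $x$, $r$ and the cell of $s'$ to the learner. Repeat.

**Algorithm 2** Learner

1. Set $q\equiv2b$ and publish the soft policy as version 0.
2. Process samples in the order in which they were generated. Whenever an active count changes, perform steps 3 to 5.
3. Compute the soft value $V$ of $(q,\beta)$. For every unit, set
$$q'(x)=\min\{q(x),\ \hat B_{x,n(x)}V+\beta(x)/12\}.$$
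4. If $\max_x(q(x)-q'(x))>\alpha$, set $q=q'$ and return to step 3.
5. Publish the soft policy of $(q,\beta)$ as the next version.

A subscript $m$, as in $q_m,V_m,\beta_m,\pi_m$, denotes a quantity at the publication of version $m$. There are at most $M=N(1+\log_2k)$ updates. The agents do not coordinate, and neither algorithm needs to know $k_p$, $\Gamma$, $\epsilon_c$ or the delays.

## 7 Concurrency, Time, and Delay Models

**Definition 7.1.** *Before each step, a **schedule** selects one of the $k_p$ agents and determines which version it has received. The schedule may depend on the whole past, but not on future random draws. Every agent acts infinitely often. The history up to the draw of the unit $x_t$ at step $t$, excluding that draw, is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.*

Let $t=t_0<t_1<\cdots$ be the successive steps of the agent acting at $t$. Then $V_t^\pi=\mathbb E_t\sum_l\gamma^lr_{t_l}$.

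**Definition 7.2.** *Let $m_t$ be the last version determined by the samples of steps $1,\dots,t-1$, whether or not it has been computed yet. Let $\nu_t\le m_t$ be the version used at step $t$. It is nondecreasing along each agent's steps. Step $t$ is a **delay step** if $\nu_t<m_t$. The delay steps of version $m$ form the set*

$$\mathcal D_m=\{t:\nu_t<m\le m_t\}.$$

**Assumption 7.3.** *Almost surely, $\sum_{m\in\mathcal M}|\mathcal D_m|\le SD$ for every set $\mathcal M$ of at most $S$ versions.*

Delays are counted over all agents together. Any bound on the largest delay can serve as $D$, but a bound on the average of the $S$ largest is enough.

## 8 Analysis

We first record the resources used by the two algorithms. All proofs appear in the appendix.

**Lemma 8.1.** *Algorithm 1 stores $O(N)$ numbers. Once the current cell is located, it selects a unit in time linear in the number of units of that cell.*

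**Lemma 8.2.** *Algorithm 2 stores $O(N\Gamma)$ numbers. An update takes $\tilde O(H)$ sweeps, each consisting of $O(N\Gamma)$ arithmetic operations and $S$ scalar equations.*

Our main theorem separates four sources of error:

1. Aggregation into units raises the threshold by a multiple of $H\epsilon_c$.
2. Finite samples contribute the term in $1/\epsilon$.
3. Concurrency contributes the term in $k_p$.
4. Stale policies contribute the delay term.

**Theorem 8.3.** *Run Algorithms 1 and 2 with $\epsilon,\delta\in(0,1]$ under any schedule. Each of the following holds with probability at least $1-\delta$.*

*(i) Under assumption 7.3,*

$$\mathrm{TCE}(\epsilon+4H\epsilon_c)=\tilde O\left(\frac{NQH^2}\epsilon+k_pSQH+SQHD\right).$$

*(ii) Under assumption 7.3, if $\Gamma\epsilon\le1$,*

$$\mathrm{TCE}(\epsilon+8CH\epsilon_c)=\tilde O\left(\frac{NQH^2}\epsilon+k_pSQH+SQD\right).$$

*(iii) With no assumption on the delays,*

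$$\mathrm{TCE}(\epsilon+4H\epsilon_c)\le\tilde O\left(\frac{NQH^2}\epsilon+k_pNQH\right)+Q\cdot\#\{\text{delay steps}\}.$$

## 9 Discussion

The table compares the bounds when each update has $D$ delay steps. Logarithmic factors are omitted.

| | Sampling | Concurrency | Delay |
|---|---|---|---|
| Pazis and Parr (2016), theorem 8.5 | $NQ^2H^2/\epsilon$ | $k_pNQH$ | $NQD$ |
| Theorem 8.3(i) | $NQH^2/\epsilon$ | $k_pSQH$ | $SQHD$ |
| Theorem 8.3(ii) | $NQH^2/\epsilon$ | $k_pSQH$ | $SQD$ |
| Lower bound ($Q=H$) | $NH^3/\epsilon$ | $k_pSH^2$ | $SHD$ |

For finite MDPs with branching factor at most $\Gamma$, where $2\le\Gamma\le1/\epsilon$, and parameters as in theorem 3.2, the minimax TCE at a small constant failure probability is therefore

$$\tilde\Theta\left(SAH^3/\epsilon+k_pSH^2+SHD\right).$$

Part (i) is optimal for every branching factor when $D=O(k_p)$. Part (iii) shows that the same algorithm always satisfies a bound of the earlier form, with the sampling term divided by $Q$.

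### Dense transitions

When $\Gamma\epsilon>1$, we do not prove that all three optimal terms can be attained together. Part (i) loses a factor $H$ in the delay term. Alternatively, running the algorithm at accuracy $1/\Gamma$ gives optimal concurrency and delay terms, with a sampling term of $NQH^2\Gamma$.

### Generalization

Suppose all states share an action space, and the distance between state-actions is the maximum of a state distance and an action distance. Take the Voronoi partitions of maximal $d_{known}$-separated sets of states and of actions. The product of these sets is a minimal cover, so $N$ is at most the covering number of Pazis and Parr. The number $S$ counts only the state factor.

Our treatment of continuous spaces differs from theirs in two ways. Our partition is fixed in advance, whereas they place units online. Our $\epsilon_c$ is the analogue of theirs for piecewise constant value functions, and we do not claim that either constant bounds the other. Both vanish in the unaggregated finite case. Parts (i) and (iii) keep their coefficient $4H$ on $\epsilon_c$, while part (ii) pays an additional factor $O(1+\ln N)$.

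## 10 Related Work

The closest work is that of Pazis and Parr (2016), from which we take the setting, the TCE, the architecture and the doubling of active counts. Guo and Brunskill (2015) gave earlier concurrent PAC bounds. Pazis, Parr, and How (2016) obtained variance dependent bounds for one agent, and Raveh and Meir (2019) studied the TCE under restricted communication. Bai et al. (2019) derived concurrent guarantees from a bound on the number of policy switches, which grows with the number of actions.

In bandits, successive elimination has a delay penalty that does not scale with the number of arms (Lancewicki et al. 2021). In episodic MDPs, Howson, Pike-Burke, and Filippi (2023) prove additive delay penalties proportional to $SA$. Lancewicki, Rosenberg, and Mansour (2022a) avoid the factor $A$ through explicit exploration, using a known maximum delay and with a suboptimal leading term. The same authors (2022b) spread cooperating agents over actions that have not been eliminated. These MDP results concern regret with resets.

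For one agent without delays, Lattimore and Hutter (2012) established cubic dependence on $H$. Zhang, Zhou, and Ji (2021) obtained sample complexity $\tilde O(SAH^3/\epsilon^2)$ for polynomially small $\epsilon$. Optimal leading terms for discounted regret are due to He, Zhou, and Gu (2021), Ji and Li (2023), and Zamir, Zurek, and Chen (2026). Our main contribution is the optimal concurrency and delay terms, attained together with the optimal sampling term.

Several of our tools have precedents. Action dependent scales appear in Cesa-Bianchi et al. (2017) and Bubeck et al. (2017). O'Donoghue (2021) combines soft values with bonuses of order $1/n$. Nonincreasing estimates, total variance bounds and the absorption of relative errors of order $1/H$ are used by Azar, Osband, and Munos (2017). Zhang et al. (2024) control sampling errors jointly across state-actions, through a different union bound. Chen, Lu, and Zhang (2026) use dyadic snapshots of a decreasing value function for variance reduction with a generative model. Our lower bound adapts the waiting state construction of Lattimore and Hutter and the bandit argument of Auer et al. (2002).

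## 11 Future Work

The main open question is whether theorem 8.3(ii) holds without the condition $\Gamma\epsilon\le1$. Our proof uses that condition only to rule out unusually large sampling errors at individual units.

Our concurrency lower bound uses an asynchronous schedule, and agents moving in lockstep may admit a smaller overhead. It would also be useful to build the cells online.

## Appendix

### The learner

**Lemma A.1.** *Throughout Algorithm 2, $q$ and $V$ are nonincreasing, $0\le q\le2b$, $0\le V\le2Q$, and $V(c)\ge\min\{Q,q(x)\}$ for $x\in c$. For every version $m$,*

$$q_m(x)\le\hat B_{x,n_m(x)}V_m+\beta_m(x)/12+\alpha.\tag{1}$$

*Moreover, either $q_m(x)=2b$, or $q_m(x)\ge\hat B_{x,n}V_m+b/n$ for some power of two $n\le n_m(x)$.*

*Proof.* Since $w\le1$, we have $g\ge\beta>0$. Lowering $q$ or $\beta$ therefore lowers $\sum w$ at the old root, and so lowers the root. This proves monotonicity.

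If $V(c)\le Q$, then $\psi(V(c))\le0$, and $g>0$ gives $V(c)>q(x)$. Nonnegativity of $q$ and $V$ follows by induction. Some $x\in c$ has $w(x)\ge1/N$, so

$$V(c)+\psi(V(c))\le2b+24b(1+\ln N)\le4Cb=\psi(2Q).$$

Hence $V\le2Q$. Inequality (1) is the stopping rule, and is immediate for version 0. Finally, if $q(x)$ has ever been lowered, its value is $\hat B_{x,n}v+b/n$ for an earlier iterate $v\ge V_m$. ∎

*Proof of lemmas 8.1 and 8.2.* A policy is a table of $N$ probabilities. For each unit, the learner keeps a running copy and an active copy of the reward sum and the successor counts.

The soft value is monotone in $q$. Since $\psi$ is increasing, adding $a\ge0$ to $q$ raises the soft value by at most $a$. Within an update, the backups in step 3 only decrease, so the running minimum equals the minimum with the initial $q$ of that update. The loop thus iterates a $\gamma$-contraction on $[0,2b]^N$, and it stops after $O(H\ln(b/\alpha))$ sweeps. ∎

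### Sampling errors

We may assume $H\epsilon_c\le Q/4$, since otherwise the TCE in theorem 8.3 is zero.

Let $z,\bar z$ share a unit and let $U$ be a set of cells. Applying definition 5.2 to $Q1_U$ and $Q1_{U^c}$ gives

$$|B_z0-B_{\bar z}0|+\gamma Q|P_z(U)-P_{\bar z}(U)|\le\epsilon_c.$$

Integrating over level sets, for $a\ge1$ and any $v$ from cells to $[0,aQ]$,

$$|B_zv-B_{\bar z}v|\le a\epsilon_c,\qquad \gamma|P_zv-P_{\bar z}v|\le a\epsilon_c.\tag{2}$$

Let $u$ be the fixed point of the contraction $u(c)=\max_{x\in c}\inf_{z\in x}B_zu$, and let $x_c$ attain the maximum. Every state of $c$ has an action in $x_c$, so $0\le u\le V^*\le Q$. Definition 5.2 then gives

$$B_{(s,a)}u\le u(s)+\epsilon_c,\qquad\text{and hence}\qquad V^*\le u+H\epsilon_c.\tag{3}$$

Put $\theta=\alpha/(6Q)$, so that $L/\theta=b/2$. Suppose the first $n$ samples of unit $x$ are drawn at $z_1,\dots,z_n$. Write $\hat P_{x,n}$ for their empirical successor distribution, and $\bar P_{x,n}$, $\bar B_{x,n}$ for the averages of $P_{z_i}$, $B_{z_i}$. Let $y_i=r_i+\gamma u(s_i')$. We drop subscripts when they are clear.

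**Lemma A.2.** *There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le\alpha\delta/(30Q)$ on which the following hold for all $n\in\{1,2,4,\dots,k\}$ and all units that receive $n$ samples.*

*(a) $|\hat Bu-\bar Bu|\le\frac\theta n\sum_i\mathrm{Var}_{z_i}(y_i)+\frac b{2n}$.*

*(b) For $x=x_c$ and $\Delta_i=y_i-u(c)$, we have $\frac1n\sum_i(\Delta_i+\theta\Delta_i^2)\ge-\frac b{2n}$.*

*(c) For distinct units $x_1,\dots,x_j$ and sets of cells $U_1\subseteq\dots\subseteq U_j$,*

$$\sum_{i\le j}\big[\hat P_{x_i,n}(U_i)-(1+\lambda)\bar P_{x_i,n}(U_i)\big]\le\frac{(j+S)L}{\lambda n}.$$

*(d) For every set of cells $U$, $|\hat P(U)-\bar P(U)|\le\lambda\bar P(U)+\frac{\Gamma L}{\lambda n}$.*

*Proof.* Given the past and the state-action $z$, each of the following has exponential moment at most one:

- $\pm\theta(y-B_zu)-\theta^2\mathrm{Var}_z(y)$;
- $-\theta\Delta-\theta^2\Delta^2$, when $z\in x_c$;
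- $\pm\lambda(1_U(s')-P_z(U))-\lambda^2P_z(U)$.

The first and third follow from $e^a\le1+a+a^2$ for $|a|\le1$. The second follows from $\mathbb E\Delta\ge0$ and $e^{-a-a^2}\le1-a$ for $|a|\le1/2$.

For any one of the claimed inequalities, multiply the corresponding exponentials over the relevant samples in global time order. The product is a nonnegative supermartingale. By Ville's inequality, a one-sided bound fails with probability at most $e^{-L}$ in (a) and (b), $e^{-(j+S)L}$ in (c), and $e^{-\Gamma L}$ in (d).

In (c), a nested family is determined by the first set, if any, that contains each cell. There are thus at most $N^j(j+1)^S\le(2N)^{j+S}$ choices of units and sets. In (d), only $2^\Gamma$ sets matter for each unit. Since $\ln k=O(\ln L+\ln(2NH/\epsilon))$, a union bound completes the proof when $c_0$ is large enough. ∎

Define $W_m=V_m-u+H\alpha$. It always lies in $[-Q,3Q]$.

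**Lemma A.3.** *On $\mathcal E$, $W_m\ge0$ for all $m$.*

*Proof.* Let $\phi(y)=y+2\theta y^2$ and $u^-=\phi(u)-H\alpha$. Then $u-H\alpha\le u^-\le u$. Consider the unit $x_c$ with $n\ge1$ active samples. Since $1\le1+4\theta u(c)\le2$, lemma A.2(b) gives

$$\frac1n\sum_i\phi(y_i)=\phi(u(c))+\frac1n\sum_i\big[(1+4\theta u(c))\Delta_i+2\theta\Delta_i^2\big]\ge\phi(u(c))-\frac bn.$$

Also $\phi(y_i)\le r_i+\gamma\phi(u(s_i'))+6\theta Q$, and $6\theta Q=\alpha$. Therefore $\hat B_{x_c,n}u^-+b/n\ge u^-(c)$.

Initially $q(x_c)\ge u^-(c)$ for all $c$. While this holds, lemma A.1 gives $V\ge u^-$, so the next sweep preserves it. Thus $V_m\ge u^-\ge u-H\alpha$. ∎

Let $\sigma^2(z)=\mathrm{Var}_z(u(s'))$, and define

$$\zeta(z)=(2+3\lambda)\epsilon_c+\theta\big(2\sigma^2(z)+4Q\big).$$

For $n=n_m(x)\ge1$, let $\xi_m(x)=\hat P_{x,n}W_m-(1+\lambda)\bar P_{x,n}W_m$ if this exceeds $b/(2n)$. In every other case let $\xi_m(x)=0$. Let $\xi^*(x,n)$ be the maximum of $\xi_m(x)$ over versions with $n_m(x)=n$, or zero if there are none.

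**Lemma A.4.** *On $\mathcal E$, for every version $m$ and every $z\in x$,*

$$q_m(x)-\beta_m(x)/6\le B_zV_m+\gamma\lambda P_zW_m+\zeta(z)+\alpha+\xi_m(x).\tag{4}$$

*For each $n\ge1$, at most $S$ units have $\xi^*(x,n)>0$, and $\sum_x\xi^*(x,n)\le Sb/(2n)$. If $\Gamma\epsilon\le1$, then $\xi\equiv0$ and*

$$q_m(x)\ge B_zV_m-\gamma\lambda P_zW_m-\zeta(z).\tag{5}$$

*Proof.* Applying (2) to the function $(u-P_zu)^2$ gives

$$\mathrm{Var}_{z_i}(y_i)\le2+2\gamma P_{z_i}(u-P_zu)^2\le2\sigma^2(z)+4Q.$$

By (2), we also have $|\bar BV_m-B_zV_m|\le2\epsilon_c$ and $\gamma\bar PW_m\le\gamma P_zW_m+3\epsilon_c$. Now decompose

$$\hat BV_m-\bar BV_m=(\hat Bu-\bar Bu)+\gamma(\hat P-\bar P)W_m.\tag{6}$$

Lemma A.2(a) bounds the first term. The second is at most $\gamma\lambda\bar PW_m+b/(2n)+\xi_m(x)$. Combining these with (1) proves (4) when $n\ge1$. When $n=0$, the left side of (4) is negative and the right side is not.

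Let $X=\{x:\xi^*(x,n)>0\}$, and choose a maximizing version $m(x)$ for each $x\in X$. Since $W_m$ is nonincreasing in $m$, the sets $\{W_{m(x)}>a\}$ are nested for each fixed $a$. Integrating lemma A.2(c) over $a\in[0,3Q]$ gives

$$|X|\frac b{2n}\le\sum_{x\in X}\xi^*(x,n)\le\frac{3Q(|X|+S)L}{\lambda n}\le(|X|+S)\frac b{4n}.$$

Hence $|X|\le S$, and the bound on the sum follows.

If $\Gamma\epsilon\le1$, integrating lemma A.2(d) gives $|(\hat P-\bar P)W_m|\le\lambda\bar PW_m+b/(4n)$ for all $n$ and $m$. Thus $\xi\equiv0$. By (6), every $\hat B_{x,n}V_m+b/n$ is at least the right side of (5), and so is $2b$. The last statement of lemma A.1 now proves (5). ∎

### Stale policies

Fix a cell $c$ and a version $\tau$. For $x\in c$, let $\mu(x)$ be the first version after $\tau$ at which the active count of $x$ changes, or $\infty$ if there is none. The **critical version** $m^*(c,\tau)$ is the least $m$, possibly infinite, such that

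$$\sum_{x\in c:\ \mu(x)\le m}w_\tau(x)\ge\frac12.$$

The next lemma replaces the stale temperatures $\beta_\nu$ by the current temperatures $\beta_m$, unless this one version is pending.

**Lemma A.5.** *Let $\tau\le\nu\le m$. Suppose $m^*(c,\tau)\notin(\nu,m]$ and $V_\tau(c)-V_\nu(c)\le Q/(2C\kappa)$. Writing $\langle\cdot\rangle$ for the average over $x\in c$ under $\pi_\nu$,*

$$V_\nu(c)\le\big\langle(1+C)(q_\nu-\beta_\nu/6)-Cq_\tau+C\beta_m\big\rangle+C\big(V_\tau(c)-V_\nu(c)\big)+\alpha.\tag{7}$$

*Proof.* Let $\bar\beta=\langle\beta_\nu\rangle$, so that $\pi_\nu=\bar\beta w_\nu/\beta_\nu$. The entropy of $w_\nu$ is at most $\ln N$, so

$$\langle g_\nu\rangle=\bar\beta\sum_xw_\nu(x)\big(1-\ln w_\nu(x)\big)\le(1+\ln N)\bar\beta=\Big(\frac C3-\frac{1+C}6\Big)\bar\beta.\tag{8}$$

Let $\tilde w=\exp(1-(g_\tau+\beta_m)/\beta_\nu)$. There are three cases for a unit $x$.

- If $\mu(x)>m$, its three temperatures coincide, and $\tilde w(x)=w_\tau(x)/e$.
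- If $\mu(x)\le\nu$, then $\beta_\nu(x)\le\beta_\tau(x)/2$. Since $g_\tau\ge\beta_\tau$, we get $\tilde w(x)\le w_\tau(x)/e$.
- If $\nu<\mu(x)\le m$, then $\tilde w(x)\le w_\tau(x)$.

The hypothesis on $m^*$ implies that the third case has $w_\tau$-weight at most $1/2$. Thus $\sum\tilde w\le(1+1/e)/2\le e^{-1/3}$. By Jensen's inequality,

$$\langle g_\tau+\beta_m-g_\nu\rangle=\bar\beta\sum_xw_\nu(x)\ln\frac{w_\nu(x)}{\tilde w(x)}\ge-\bar\beta\ln\sum_x\tilde w(x)\ge\frac{\bar\beta}3.\tag{9}$$

Substitute (8) into $V_\nu(c)=\langle q_\nu+g_\nu\rangle-\psi(V_\nu(c))$, and bound $C\bar\beta/3$ by (9). Expanding $g_\tau-g_\nu$ gives (7) with

$$C\psi(V_\tau(c))-(1+C)\psi(V_\nu(c))$$

in place of $\alpha$. This quantity is at most $\alpha$, because $e^{\kappa(V_\tau(c)-V_\nu(c))/Q}\le e^{1/(2C)}\le1+1/C$. ∎

We now choose the references $\tau$. They are used only in the analysis. Let $h=\lceil\log_2(M+1)\rceil$. For $0\le j\le h$, let $\nu[j]$ be $\nu$ rounded down to a multiple of $2^{h-j}$, so that $\nu[0]=0$ and $\nu[h]=\nu$.

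The **scales** are $\eta_i=2^{-i}Q/\kappa$ for $i=1,\dots,I$, where $I\ge1$ is least with $\eta_I\le\alpha$. For a scale $\eta$, define

$$\tilde V_\nu(c)=\min_{0\le j\le h}\Big\{V_{\nu[j]}(c)+\frac{j\eta}{Ch}\Big\},\qquad f_\nu=\tilde V_\nu-V_\nu.$$

Then $\tilde V_\nu$ is nonincreasing in $\nu$, and $0\le f_\nu\le\eta/C$. The **reference** of $(c,\nu)$ is $\tau=\nu[j]$ for the least minimizing $j$. It satisfies

$$V_\tau(c)-V_\nu(c)\le\eta/C\le Q/(2C\kappa).$$

Let $c$ be the cell of $s_t$ and $\tau$ the reference of $(c,\nu_t)$. Call step $t$ **blind at scale $\eta$** if $m^*(c,\tau)\in(\nu_t,m_t]$. This event is $\mathcal F_t$-measurable, and (7) applies at every step that is not blind.

**Lemma A.6.** *For each scale $\eta$, there is a set $\mathcal M_\eta$ of at most $S\lceil3QCh^2/\eta\rceil$ versions such that every blind step lies in $\mathcal D_m$ for some $m\in\mathcal M_\eta$. Consequently, under assumption 7.3,*

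$$\eta|\mathcal M_\eta|=\tilde O(SQ),\qquad \eta\sum_{m\in\mathcal M_\eta}|\mathcal D_m|=\tilde O(SQD).$$

*Proof.* Fix $c$ and $j\ge1$. If $j$ is the least minimizer for $(c,\nu)$, then

$$V_{\nu[j-1]}(c)-V_{\nu[j]}(c)>\frac\eta{Ch}.$$

In particular, $\nu[j]$ is an odd multiple of $2^{h-j}$. Distinct references at level $j$ therefore give disjoint intervals $[\nu[j-1],\nu[j]]$. The total decrease of $V(c)$ is at most $2Q$, so there are at most $2QCh/\eta$ such references.

Summing over $j$, each cell uses at most $1+2QCh^2/\eta$ references. Take $\mathcal M_\eta$ to be their finite critical versions, over all cells. For the last bound, split $\mathcal M_\eta$ into groups of at most $S$. ∎

### Proof of theorem 8.3

Let $z_t$ be the state-action of step $t$ and $s_t'=s_{t_1}$ its next state. Define

$$\Lambda_t=V_{\nu_t}(s_t)-V_t^\pi+H(\epsilon_c+\alpha)\in[-Q,3Q],$$

$$J_t=V_{\nu_t}(s_t')-V_{\nu_{t_1}}(s_t')\ge0,\qquad \bar\gamma=\gamma+3C\lambda=1-\frac7{8H}.$$

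By (3) and $V_{t_1}^\pi\le V^*(s_t')$,

$$W_{\nu_t}(s_t')\le\Lambda_{t_1}+J_t.\tag{10}$$

On $\mathcal E$, (3) and lemma A.3 give $V^*(s_t)-V_t^\pi\le\Lambda_t$. It therefore suffices to bound $\Lambda_t$.

Let $K=1$ for parts (i) and (iii), and $K=3C$ for part (ii). We split the cost of a step into a summable part $Z_t$ and a small persistent part $\omega_t$:

$$Z_t=(1+C)J_t+\big(C\beta_{m_t}(x_t)-\alpha\big)_++1_{\mathcal E}\big(\xi_{\nu_t}(x_t)-\alpha\big)_+,$$

$$\omega_t=\epsilon_c+K\zeta(z_t)+(C+5)\alpha+10Q\,1_{\mathcal E^c}.$$

**Lemma A.7.** *Almost surely, if step $t$ is not blind at scale $\eta$, then*

$$\Lambda_t\le\mathbb E_t[\bar\gamma\Lambda_{t_1}+Z_t+\omega_t]+\eta.\tag{11}$$

*If $t$ is not a delay step, (11) holds with $\eta=0$. In part (ii), put $F_t=Cf_{\nu_t}(s_t)\in[0,\eta]$. Then every step that is not blind at scale $\eta$ also satisfies*

$$\Lambda_t-F_t\le\mathbb E_t[\bar\gamma(\Lambda_{t_1}-F_{t_1})+Z_t+\omega_t]+(1-\bar\gamma)\eta.\tag{12}$$

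*Proof.* First work on $\mathcal E$. Write $\nu=\nu_t$ and $m=m_t$, let $c$ be the cell of $s_t$, and let $\tau=\nu[j]$ be the reference. Use $q_\tau\ge q_\nu$ in (7), then apply (4) and $W_\nu\ge0$:

$$V_\nu(c)\le\mathbb E_t\big[r_t+\gamma V_\nu(s_t')+3C\lambda W_\nu(s_t')+\zeta(z_t)+\xi_\nu(x_t)+C\beta_m(x_t)\big]+2\alpha+\eta.$$

If $t$ is not a delay step, taking $\tau=\nu=m$ in (7) gives the same bound with $\eta=0$. Subtract $V_t^\pi=\mathbb E_t[r_t+\gamma V_{t_1}^\pi]$ and use (10). This gives (11), apart from the indicators of $\mathcal E$, which we treat last.

For (12), combine (4) at version $\nu$ with (5) at version $\tau$. Since $W_\tau=W_\nu+V_\tau-V_\nu$, for $z\in x$ we obtain

$$\begin{aligned}(1+C)\big(q_\nu(x)-\beta_\nu(x)/6\big)-Cq_\tau(x)\le{}&B_zV_\nu+3C\big(\lambda P_zW_\nu+\zeta(z)\big)+(1+C)\alpha\\&-C\gamma(1-\lambda)P_z(V_\tau-V_\nu).\end{aligned}$$

By definition, $V_\tau-V_\nu\ge f_\nu-j\eta/(Ch)$ everywhere, with equality at $c$. Therefore

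$$(V_\tau-V_\nu)(c)-\gamma(1-\lambda)P_z(V_\tau-V_\nu)\le f_\nu(c)-\gamma(1-\lambda)P_zf_\nu.$$

Monotonicity of $\tilde V$ gives $Cf_\nu(s_t')\ge F_{t_1}-CJ_t$. Insert these three bounds into (7), subtract $V_t^\pi$, and use (10). The terms involving $F$ on the right are $F_t-\gamma(1-\lambda)\mathbb E_tF_{t_1}$. Since $0\le\bar\gamma-\gamma(1-\lambda)\le1-\bar\gamma$, they are at most $F_t-\bar\gamma\mathbb E_tF_{t_1}+(1-\bar\gamma)\eta$, as (12) requires.

We have now proved both inequalities on $\mathcal E$, with $1_{\mathcal E}$ replaced by $1$ and without the term $10Q1_{\mathcal E^c}$. In that form both sides are $\mathcal F_t$-measurable, so wherever an inequality fails, $\Pr(\mathcal E^c\mid\mathcal F_t)=1$ almost surely. By the ranges of $\Lambda$ and $F$, it fails by at most $5Q$. Since $\xi\le5Q$ always, inserting $1_{\mathcal E}$ costs at most another $5Q\Pr(\mathcal E^c\mid\mathcal F_t)$. The last term of $\omega_t$ covers both losses. ∎

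Let $\mathcal E'$ be the event that $\Pr(\mathcal E^c\mid\mathcal F_t)\le\alpha/(10Q)$ for all $t$. Doob's maximal inequality gives $\Pr(\mathcal E')\ge1-\delta/3$.

**Lemma A.8.** *On $\mathcal E'$, for every $t$, the quantity $\mathbb E_t\sum_l\bar\gamma^l\omega_{t_l}$ is at most $\epsilon/2+4H\epsilon_c$ if $K=1$, and at most $\epsilon/2+8CH\epsilon_c$ if $K=3C$.*

*Proof.* Let $p=Q-u\in[0,Q]$. By (3), $P_zp\ge(p(s)-2)_+$ for $z=(s,a)$, so $(P_zp)^2\ge p(s)^2-4Q$. Since $(1-\bar\gamma)Q^2\le Q$,

$$\sigma^2(z)\le\bar\gamma P_z(p^2)-p(s)^2+5Q.$$

Telescoping gives $\mathbb E_t\sum_l\bar\gamma^l\sigma^2(z_{t_l})\le5Q/(1-\bar\gamma)$. The quantity in the lemma is therefore at most

$$\frac{8H}7\Big[\big(1+K(2+3\lambda)\big)\epsilon_c+14K\theta Q+(C+6)\alpha\Big].$$

The claim follows from $14K\theta Q\le7C\alpha$, $C\ge7$ and $CH\alpha=\epsilon/24$. ∎

**Lemma A.9.** *Under assumption 7.3, almost surely*

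$$\sum_tZ_t=\tilde O(NQH/\epsilon+k_pSQ+SQD).$$

*The last term and the assumption can be dropped if $\Gamma\epsilon\le1$, or if the sum excludes delay steps.*

*Proof.* For a fixed agent and a fixed next cell, the terms $J_t$ are decreases of one value over non-overlapping ranges of versions. Hence $\sum_tJ_t\le2Qk_pS$.

A unit $x$ is chosen at most $\max\{n,1\}$ times while $n_{m_t}(x)=n<k$. At $n=k$ we have $C\beta\le\alpha$. The temperature terms therefore total at most $12CbN(2+\log_2k)$.

For the terms in $\xi$, work on $\mathcal E$ and group the steps by $n=n_{\nu_t}(x_t)$. At $n=k$, lemma A.4 gives $\xi\le\alpha$. For $1\le n<k$, the steps that also have $n_{m_t}(x_t)=n$ contribute at most $n\sum_x\xi^*(x,n)\le Sb/2$. Every other contributing step is a delay step of the version that raises the count of $x_t$ to $2n$. By lemma A.4 there are at most $S$ such versions, and $\xi\le3Q$, so these steps contribute at most $3QSD$. If $\Gamma\epsilon\le1$, then $\xi$ vanishes. ∎

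The passage to high probability is a standard Khasminskii-type argument.

**Lemma A.10.** *Suppose $Y_t\ge0$ and $\sum_tY_t\le\bar Y$ almost surely, for a constant $\bar Y>0$. With probability at least $1-\delta/3$,*

$$\sum_t\min\{Q,\mathbb E_tY_t\}\le(2\bar Y+Q)\lceil\log_2(3/\delta)\rceil.$$

*Proof.* Cut the sum into blocks, closing a block as soon as its total exceeds $2\bar Y$. Each block totals at most $2\bar Y+Q$. After any stopping time, the rest of the sum has conditional expectation at most $\bar Y$. By Markov's inequality, each new block closes with conditional probability at most $1/2$. So $j$ blocks close with probability at most $2^{-j}$. ∎

For each part of the theorem we construct $Y_t\ge0$ such that

$$\Lambda_t\le\mathbb E_t\sum_l\bar\gamma^l\omega_{t_l}+2H\alpha+\mathbb E_tY_t,\tag{13}$$

and bound $\sum_tY_t$ almost surely. Since $2H\alpha\le\epsilon/2$, lemma A.8 shows that on $\mathcal E\cap\mathcal E'$, step $t$ contributes at most $\min\{Q,\mathbb E_tY_t\}$ to the TCE. Lemma A.10 then gives the result, with total failure probability at most $\delta$. We repeatedly use $\sum_t\sum_l\bar\gamma^lX_{t_l}\le2H\sum_tX_t$ for $X\ge0$.

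**Part (i).** At each step, apply (11) at the finest scale at which the step is not blind. If it is blind at all scales, (11) holds trivially with $\eta$ replaced by $4Q=8\kappa\eta_1$. In either case the added term is at most $\alpha+Z_t'$, where

$$Z_t'=\sum_{i\le I}8\kappa\eta_i\,1\{t\text{ is blind at scale }\eta_i\}.$$

Unrolling gives (13) with $Y_t=\sum_l\bar\gamma^l(Z_{t_l}+Z'_{t_l})$. Lemma A.6 gives $\sum_tZ_t'=\tilde O(SQD)$. With lemma A.9,

$$\sum_tY_t=\tilde O(NQH^2/\epsilon+k_pSQH+SQHD).$$

**Part (ii).** Let $d_i(t)$ be the least $l\ge0$ such that $t_l$ is blind at scale $\eta_i$, with $\bar\gamma^\infty=0$ if there is none. Unroll (12) up to $d=d_i(t)$ and use $0\le F\le\eta_i$:

$$\Lambda_t\le2\eta_i+\mathbb E_t\Big[\sum_{l<d}\bar\gamma^l(Z_{t_l}+\omega_{t_l})+\bar\gamma^d\Lambda_{t_d}\Big].\tag{14}$$

Put $a_0=3Q$ and $a_i=2\eta_i$ for $i\ge1$. We claim that for $0\le i\le I$ and every $t$,

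$$\Lambda_t\le a_i+\mathbb E_t\Big[\sum_l\bar\gamma^l(Z_{t_l}+\omega_{t_l})+\sum_{j=1}^ia_{j-1}\bar\gamma^{d_j(t)}\Big].$$

The case $i=0$ is immediate. For the inductive step, substitute the claim for $i-1$ at step $t_d$ into (14), and use $d+d_j(t_d)\ge d_j(t)$. The case $i=I$ gives (13) with

$$Y_t=\sum_l\bar\gamma^lZ_{t_l}+\sum_{i=1}^Ia_{i-1}\bar\gamma^{d_i(t)}.$$

Each set $\mathcal D_m$ meets an agent's steps in one consecutive run. The steps preceding a run have geometrically decreasing weights, so

$$\sum_t\bar\gamma^{d_i(t)}\le\sum_{m\in\mathcal M_{\eta_i}}\big(|\mathcal D_m|+2Hk_p\big).$$

Since $a_{i-1}\le6\kappa\eta_i$, lemmas A.6 and A.9 give

$$\sum_tY_t=\tilde O(NQH^2/\epsilon+k_pSQH+SQD).$$

**Part (iii).** A delay step contributes at most $Q$ to the TCE. We count such steps separately and set $Y_t=0$ for them. From any other step, unroll (11) with $\eta=0$ until the agent's next delay step $t_d$. This gives (13) with

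$$Y_t=\sum_{l<d}\bar\gamma^lZ_{t_l}+3Q\bar\gamma^d.$$

Each agent's delay steps form at most $M$ runs, so the last terms total at most $6QHk_pM$. Lemma A.9, restricted to steps that are not delay steps, bounds the rest. ∎

### Proof of theorem 3.2

It suffices to establish each of the three terms separately. The gap of $(s,a)$ is $V^*(s)-B_{(s,a)}V^*\ge0$. The loss $V^*(s_t)-V_t^\pi$ is the expected discounted sum of the agent's gaps from step $t$ on.

In each case we draw the MDP at random, and $\mathbb E_t$ also conditions on the MDP drawn. We construct a variable $X\le\mathrm{TCE}(\epsilon)$ with $0\le X\le\bar X$ and $\mathbb EX=\Omega(\bar X)$, for a constant $\bar X$. Then $X=\Omega(\bar X)$ with constant probability, and the same is true for some fixed MDP. After the steps described below, the agents act in rotation.

**A gadget.** A gadget consists of a waiting state, a fork and two outcome states. Waiting and outcome states are left with probability $1-\gamma$ per step, whatever the action. The waiting state leads to the fork, and the fork leads to an outcome state. Both outcome states lead to the next gadget's waiting state. One outcome state pays 1 per step, and all other rewards are zero.

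Arrange $\lfloor S/4\rfloor$ gadgets in a cycle, leave any spare states unreachable, and start all agents at the first waiting state. A fork action that reaches the paying state with probability $\Delta$ less than the best action has gap

$$G=\frac{\gamma\Delta}{1-\gamma^2}\ge\frac{\Delta H}3.$$

Suppose $G\ge24\epsilon$. Suppose also that each of $n$ designated fork decisions has gap $G$ with probability at least $1/4$, conditionally on all holding times. Consider the first $\lceil H\rceil$ steps of the wait before a designated decision, or the whole wait if it is shorter. The loss at such a step is at least

$$\ell_t=G\,\mathbb E_t\big[\gamma^d\,1\{\text{the decision has gap }G\}\big],$$

where $d$ is the number of steps until the fork.

We have $\mathbb E\gamma^d=\gamma/(1+\gamma)\ge1/3$. Given that the step occurs, $\ell_t-\epsilon$ therefore has mean at least $G/12-\epsilon\ge G/24$. Each wait contains at least $H/2$ such steps in expectation. Thus $X=\sum(\ell_t-\epsilon)_+$ satisfies $X\le2nHG$ and $\mathbb EX\ge nHG/48$. The TCE is $\Omega(nHG)$ with constant probability.

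**Concurrency.** At each fork, action 1 leads to one outcome state and all other actions lead to the other. An independent fair coin for each gadget determines which outcome pays.

For each gadget in turn, the schedule first advances every agent until it has acted at the fork. Only then does it advance the agents through the outcome states. No decision at the fork can depend on the coin, so each is wrong with probability $1/2$. Here $\Delta=1$ and $n=k_p\lfloor S/4\rfloor$, which gives $\Omega(k_pSH^2)$.

**Sampling.** Schedule a single agent, and let $\Delta=72\epsilon/H\le1/4$. At each fork, one independently and uniformly chosen action reaches the paying state with probability $1/2+\Delta$. The others reach it with probability $1/2$. Designate the first $1+\lfloor A/(32\Delta^2)\rfloor$ decisions at every fork.

Fix a designated decision, and condition on the holding times and on the parameters of the other gadgets. Compare with the model in which all actions at this fork have probability $1/2$. The relative entropy of one sample of the special action is $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$. By the chain rule and the inequalities of Pinsker and Jensen, the decision selects the special action with probability at most

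$$\frac1A+\sqrt{\frac{2\Delta^2}A\cdot\frac A{32\Delta^2}}\le\frac34.$$

Here $G\ge24\epsilon$ and $n=\Omega(SAH^2/\epsilon^2)$, which gives $\Omega(SAH^3/\epsilon)$.

**Delay.** If $D<2H$, the concurrency term is already $\Omega(SHD)$. Otherwise, schedule a single agent on a cycle of $S$ states, each left with probability $1/D$ per step whatever the action. At each state, an independent fair coin determines whether action 1 pays 1 and the others pay 0, or the reverse. A wrong action has gap 1. During the first $D$ steps of the first stay in a state, no reward from that state is available, so each action is wrong with probability $1/2$.

For each of the first $\lfloor D/2\rfloor$ steps of such a stay, the loss is at least

$$\ell_t=\mathbb E_t\sum_{0\le l<H}\gamma^l\,1\{\text{the stay includes step }t_l\text{ and its action is wrong}\}\le H.$$

Given that the step occurs, $\ell_t$ has mean at least $\frac12\sum_{l<H}\gamma^l(1-1/D)^l\ge H/8\ge2\epsilon$. There are at most $SD/2$ such steps, and $\Omega(SD)$ of them in expectation. Taking $X=\sum(\ell_t-\epsilon)_+$ gives $\Omega(SHD)$. ∎
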